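\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sample size thresholds for maximum likelihood estimation of sparse graphical vector autoregressive models with long lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse vector autoregressive models are often fitted by first selecting a graph and then maximizing the likelihood under it. The PLVAR method of Suotsalo, Xu, Corander and Pensar does this with a sparse temporal graph and a contemporaneous graph that need not be chordal. We ask how long the time series must be for such a likelihood to be bounded. We determine this length for every contemporaneous graph and every assignment of lag orders to pairs of variables, up to an additive error that depends only on the number of variables. The answer is a max--min ratio of dimensions. A second ratio gives the length at which the estimate exists once an arbitrarily small lasso or ridge penalty is placed on the lag coefficients. The two ratios agree for chordal graphs, but not in general. For six series on a ring with nearest-neighbor interactions and lag length $k$, each equation has $3k$ regressors and each clique has $4k$. Yet the penalized estimate requires $9k/2+O(1)$ effective observations, and a bounded likelihood requires $14k/3+O(1)$.

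\medskip
\noindent\textbf{Keywords} Vector autoregression \textbullet\ Maximum likelihood threshold \textbullet\ Gaussian graphical models \textbullet\ Non-chordal graphs \textbullet\ Multivariate time series
\end{abstract}

\section{Introduction}

A graphical vector autoregressive (GVAR) model restricts a VAR model through two graphs. The temporal graph specifies zeros in the lag matrices, and the contemporaneous graph specifies zeros in the precision matrix of the errors. The PLVAR method of Suotsalo et al.\ \cite{plvar} learns both graphs without requiring the second to be chordal. It then estimates the parameters by maximizing the likelihood alternately over the lag matrices and the precision matrix. An iteration of the same kind is studied for chain graph models in \cite{drton-eichler}.

The only finite sample size condition in \cite{plvar} concerns one node at a time: a node should have fewer regressors than there are observations. The joint likelihood, however, couples the equations, and coefficients from different equations can cooperate to make the residuals degenerate. This raises a basic question about the second stage of the method. How many observations does each additional lag cost?

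Without lags, the required sample size is the maximum likelihood threshold of an undirected graph. It lies between the clique number and the treewidth plus one \cite{buhl}. It has been studied through matrix completion and rigidity theory \cite{uhler,gross,blekherman} and characterized by positive semidefinite stresses \cite{bernstein}. The closest result with regressors is due to Drton, Fox, K\"aufl and Pouliot \cite{path}. They consider independent observations and zeros in the error \emph{covariance} matrix, and show that the threshold is obtained by counting the nodes and the parents of each connected component of the error graph. This suggests that for zeros in the \emph{precision} matrix one should count the parents of each clique. We show that on every non-chordal graph this count can be wrong by an amount proportional to the lag length, and we find its replacement. We know of no published result that determines the leading term of the threshold in this setting.

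We make three contributions. 1) For every GVAR structure, we locate the sample size at which the precision step of the iteration becomes solvable for all values of the lag matrices. This is also the threshold for the existence of penalized estimates (Theorem \ref{thm:rho}). 2) For every structure without gaps in its lags, we locate the sample size at which the likelihood becomes bounded (Theorem \ref{thm:beta}). The probability of boundedness passes from zero to one in a window whose width does not depend on the lag length. 3) We evaluate the first threshold on rings and both thresholds on the nearest-neighbor hexagon, where they have different leading terms (Theorem \ref{thm:hexagon}).

The rest of this section fixes the notation. Section 2 defines the two ratios and states the general theorems. Section 3 treats the examples, and Section 4 discusses the scope of the results. Appendix A proves the general theorems, and Appendix B contains the remaining proofs.

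\subsection{Graphical VAR models}

Let $V=\{1,\dots,d\}$. We observe $y=(y_{1-k},\dots,y_n)$ with $y_t\in\R^d$, so the series has length $N=n+k$ and the effective sample size is $n\ge1$. A \emph{lagged node} is a pair $a=(j,l)$ with $j\in V$ and $1\le l\le k$.

A GVAR structure is a pair $G=(G_d,G_u)$. The temporal graph $G_d$ assigns a set of children $\ch(a)\subseteq V$ to each lagged node, and $G_u$ is an undirected graph on $V$. For $S\subseteq V$, we write $\pa(S)$ for the set of lagged nodes with a child in $S$. The set $\nb(i)$ consists of $i$ and its neighbors in $G_u$, and $\one_i$ is the $i$th unit vector.

Let $\alpha_a$ be column $j$ of the $l$th lag matrix. The coefficients $A=(\alpha_a)$ are \emph{admissible} if each $\alpha_a$ is supported on $\ch(a)$. A symmetric matrix $\Omega$ is \emph{admissible} if $\Omega_{ij}=0$ for all distinct non-adjacent $i,j$. The residuals and the conditional log-likelihood are
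\[
e_t=y_t-\sum_{a=(j,l)}y^j_{t-l}\,\alpha_a,\qquad
Q(A,\Omega)=\sum_{t=1}^n e_t^\top\Omega e_t,\qquad
\ell(A,\Omega)=\frac n2\log\det\Omega-\frac12Q(A,\Omega).
\]
The function $\ell$ is maximized over admissible $A$ and admissible positive definite $\Omega$. As in \cite{plvar}, the estimate is not constrained to be stable.

We call $G$ \emph{gap-free} if $\ch(j,1)\supseteq\dots\supseteq\ch(j,k)$ for all $j$. Equivalently, there are orders $0\le k_{ij}\le k$ such that series $j$ enters equation $i$ at lags $1,\dots,k_{ij}$. This includes all models whose lag matrices share one zero pattern.

``Almost surely'' will mean for Lebesgue almost every $y$. The results therefore hold under every stable Gaussian VAR model with a non-singular error covariance, whether or not it has structure $G$. They also hold simultaneously for all structures, and hence for a structure selected from the same data.

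\subsection{Two ways in which the estimation can fail}

Following \cite{path}, our main question is whether $\ell$ is bounded above. One cause of unboundedness is a \emph{singular fit}: an admissible pair $(A,\Omega)$ such that $\Omega\ne0$ is positive semidefinite and $\Omega e_t=0$ for all $t$. For fixed $A$, this is the stress condition of \cite{bernstein}. Singular fits have a direct practical meaning.

\begin{proposition}\label{prop:fit}
Fix $y$ and $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is no singular fit.
\item[(b)] For every admissible $A$, the function $\ell(A,\cdot)$ attains its maximum.
\item[(c)] The function $\ell(A,\Omega)-\lambda\|A\|_1$ attains its maximum.
\end{enumerate}
The same holds with $\|A\|_2^2$ in (c). Under these conditions, $\ell$ is bounded above whenever $A$ is confined to a bounded set.
\end{proposition}

Without lags, a singular fit is the only cause of unboundedness. With lags there is a second cause, in which the coefficients diverge while every precision step remains solvable.

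\section{Methods}

\subsection{A ratio of dimensions}

Suppose that the observations and the coefficient vectors lie in a space $F$, and that we wish to push all residuals into a smaller space $E$. Let $F_a$ denote the set of elements of $F$ supported on $\ch(a)$, and use the same notation for other spaces. Modulo an intermediate space $E'$, there are $n\dim(F/E')$ equations and $\sum_a\dim(F_a/E'_a)$ effective coefficients. The bottleneck is therefore
\begin{equation}\label{eq:sigma}
\sigma(E,F)=\min_{E\subseteq E'\subsetneq F}\frac{\sum_a\dim(F_a/E'_a)}{\dim(F/E')}.
\end{equation}
All dimensions are over $\R$ unless stated otherwise. We use \eqref{eq:sigma} first for linear subspaces and then for ellipsoids, with $E'$ ranging over objects of the same kind.

Ratios of this form occur in the finiteness criterion for Brascamp--Lieb inequalities \cite{bcct} and in the theory of general quiver representations \cite{crawley}. Derksen and Makam \cite{derksen} used quiver representations to find the thresholds of matrix normal models. Our setting has two additional difficulties. The regressors are shifts of one another and of the responses, so they are not generic vectors. Also, the spaces $E$ and $F$ may depend on the data.

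\subsection{The threshold for singular fits}

Define
\[
\rho(G)=\max_\Omega\ \sigma(\ker\Omega,\R^d),
\]
where $\Omega$ ranges over the non-zero admissible positive semidefinite matrices.

\begin{theorem}\label{thm:rho}
Let $G$ be any GVAR structure, and let $m$ be the largest size of a connected component of $G_u$. Put $\kappa=1$ if $G$ is gap-free and $\kappa=k$ otherwise.
\begin{enumerate}
\item[(i)] If $n\le\rho(G)-\kappa(m-1)$, then almost surely there is a singular fit.
\item[(ii)] If $n\ge\rho(G)+m$, then almost surely there is none.
\end{enumerate}
\end{theorem}

\subsection{The threshold for a bounded likelihood}

To describe diverging parameters, we keep track of their orders of magnitude. Let $x$ be a formal large parameter, and let $\K$ be the field of real Laurent series $\sum_{h\le h_0}c_hx^h$. The degree of a series is its leading exponent, with $\deg0=-\infty$. Let $\OO=\{f:\deg f\le0\}$ be the ring of bounded series.

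An \emph{ellipsoid} is a set
\[
E=\{v\in\K^d:U^\top v\in\OO^d\},\qquad U\in GL_d(\K).
\]
Leading terms cannot cancel in a sum of squares. Hence $E=\{v:v^\top\Omega v\in\OO\}$ for $\Omega=UU^\top$, and $E$ represents the concentration ellipsoid of $\Omega$ up to bounded factors. Its logarithmic volume is $\vol E=-\deg\det U$.

We use the following standard facts about modules over the discrete valuation ring $\OO$. The ellipsoids are exactly the finitely generated $\OO$-submodules that span $\K^d$. Any submodule between two ellipsoids is an ellipsoid. If $E\subseteq F$, then $\dim(F/E)=\vol F-\vol E$.

Call $E$ \emph{collapsing} if $\vol E<0$ and $U$ can be chosen so that $UU^\top$ is admissible. Define
\[
\beta(G)=\sup\{\sigma(E,F):\ E\text{ collapsing},\ F\text{ an ellipsoid containing }E+\OO^d\}.
\]
Here $E$ describes the size of the residuals, and $F$ the size allowed for the coefficients. The condition $F\supseteq\OO^d$ says that $F$ contains the observations. It also ensures that $F\ne E$.

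\begin{theorem}\label{thm:beta}
Let $G$ be a gap-free GVAR structure.
\begin{enumerate}
\item[(i)] If $n\le\beta(G)-d+1$, then $\ell$ is almost surely unbounded above.
\item[(ii)] If $n\ge\beta(G)+d(d+1)/2$, then $\ell$ is almost surely bounded above.
\end{enumerate}
\end{theorem}

The proofs use the special series $y^j_t=\mu_j^tq^{-t^2/2}$, whose lagged data matrix is a Vandermonde matrix up to scaling. For this series, fitting a VAR model is a problem of polynomial interpolation. Counting the zeros of one determinant gives part (i), and counting the poles of another gives part (ii). Both conclusions then extend to almost every series.

\subsection{The cost of a lag}

Let $G$ be gap-free, and let $G^{(h)}$ be obtained by multiplying all the orders $k_{ij}$ by $h$. Every child set is then repeated $h$ times, so
\begin{equation}\label{eq:hom}
\rho(G^{(h)})=h\rho(G),\qquad \beta(G^{(h)})=h\beta(G).
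\end{equation}
The two thresholds of $G^{(h)}$ are therefore $h\rho(G)+O(1)$ and $h\beta(G)+O(1)$. The next result compares these rates with simple counts.

\begin{proposition}\label{prop:bounds}
For every gap-free structure,
\[
\max_{C\text{ a clique of }G_u}|\pa(C)|\ \le\ \rho(G)\ \le\ \beta(G)\ \le\ \max_{i\in V}|\pa(\nb(i))|.
\]
If $G_u$ is chordal, the first two inequalities are equalities.
\end{proposition}

\section{Examples and results}

\subsection{Rings}

Let $d\ge4$ and $1\le b\le d-2$. In the structure $R(d,b)$, the graph $G_u$ is the cycle on $V$. Each of the $d$ \emph{windows} of $b$ consecutive nodes is the child set of one series at all lags $1,\dots,k$. With $b=3$ and centered windows, each series affects itself and its two neighbors.

\begin{proposition}\label{prop:ring}
$\rho(R(d,b))=k\max\{b+1,\ bd/(d-2)\}$.
\end{proposition}

The clique count is $k(b+1)$, so it is too small whenever $2b>d-2$. For $b=d-2$ we obtain $\rho=\beta=kd$, which is the value for the unrestricted VAR model. On the four-cycle, for example, setting half of the lag coefficients to zero saves only a bounded number of observations.

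The same temporal graph can be placed on an induced cycle of any non-chordal $G_u$. Thus the clique count equals $\beta(G)$ for all gap-free temporal graphs if and only if $G_u$ is chordal.

\subsection{The hexagon}

\begin{theorem}\label{thm:hexagon}
The structure $R(6,3)$ has $\rho=9k/2$ and $\beta=14k/3$.
\end{theorem}

Table \ref{tab} collects the values. For the hexagon, consider the range
\[
\frac{9k}2+6\ \le\ n\ \le\ \frac{14k}3-5 .
\]
Almost surely, every step of the alternating iteration is then solvable from every starting point, and the penalized estimate exists for every $\lambda>0$. Nevertheless, the supremum of the likelihood is infinite. In the construction that proves this, two adjacent equations receive huge coefficients of opposite signs. The two nodes then act as a single node, and the hexagon imitates a singular fit on a pentagon.

\begin{table}[ht]
\centering
\caption{Counts and thresholds per lag for three rings}\label{tab}
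\begin{tabular}{lcccc}
\hline
structure & parents of a node & parents of an edge & $\rho/k$ & $\beta/k$\\
\hline
$R(4,2)$ & 2 & 3 & 4 & 4\\
$R(5,3)$ & 3 & 4 & 5 & 5\\
$R(6,3)$ & 3 & 4 & $9/2$ & $14/3$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

We have determined the leading terms of two sample size thresholds for graphical VAR models. Allowing a non-chordal contemporaneous graph, as PLVAR does, changes the number of observations needed per lag and can make it fractional. It can also separate the solvability of each iteration from the boundedness of the objective. In that case an arbitrarily small penalty on the lag coefficients lowers the required sample size by a fixed proportion.

The results have several limits. Theorem \ref{thm:beta} concerns boundedness, and we do not claim that a finite supremum is always attained. It requires gap-free lags and, since $\beta(G)\le kd$, it is informative when $k$ is large compared with $d$. Theorem \ref{thm:rho} is also informative for short lags when the components of $G_u$ are small and have many parents. The additive terms absorb the classical threshold of $G_u$, about which we say nothing new. Finally, an iteration started near the true parameter may converge to a local maximum even when the likelihood is unbounded.

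Two questions seem natural for future work: whether $\beta(G)/\rho(G)$ is bounded by an absolute constant, and how the thresholds change when the estimate is required to be stable.

\section*{Appendices}

\section*{A\quad Proofs of the threshold theorems}

We use three standard facts from semialgebraic geometry \cite{bcr,vdd}.
\begin{enumerate}
\item[(S1)] A projection of a semialgebraic set is semialgebraic and has no larger dimension. The dimension of the set is at most that of its projection plus the largest dimension of a fiber.
\item[(S2)] A continuous semialgebraic function on $\R^p$ is bounded by a polynomial.
\item[(S3)] A semialgebraic family of non-empty sets indexed by $x\ge1$ has a semialgebraic selection. For large $x$, a semialgebraic function has a convergent expansion in descending powers of $x^{1/h}$ for some integer $h\ge1$.
\end{enumerate}

A \emph{finite module} is an $\OO$-module of finite real dimension. This is a real vector space on which $x^{-1}$ acts as a nilpotent operator. Its least number of generators equals the dimension of the cokernel of this operator, and hence also that of the kernel. The number of generators is therefore preserved by duality and does not increase on passing to a submodule. An ordinary vector space is a finite module on which $x^{-1}$ acts as zero.

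We first derive the theorems from Lemmas \ref{lem:onto} and \ref{lem:poles}, which are stated and proved afterwards.

\begin{proof}[Proof of Theorem \ref{thm:rho}]
An admissible $\Omega$ is block diagonal over the components of $G_u$. Keeping only one non-zero block can only enlarge its kernel. This preserves a singular fit and does not decrease $\sigma(\ker\Omega,\R^d)$. In both parts we may therefore take $\Omega$ to be supported on one component $T$.

(i) Let $\Omega$ attain $\rho(G)$. Put $M=\R^d/\ker\Omega$, and let $M_a$ be the image of $\R^{\ch(a)}$. Then $\dim M\le m$ and $\rho(G)>n-1+\kappa(m-1)$. By Lemma \ref{lem:onto}, almost surely there is an admissible $A$ with $e_t\in\ker\Omega$ for all $t$.

(ii) Given a singular fit, choose a subspace $H\supseteq\ker\Omega$ attaining the minimum in \eqref{eq:sigma}. Write $H=\ker B$, where $B$ is an $s\times d$ matrix of rank $s\ge1$ in reduced row echelon form. Its columns outside $T$ are zero. With $w_a=B\alpha_a$, we have
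\begin{gather}
w_a\in B\R^{\ch(a)},\qquad \sum_a\dim B\R^{\ch(a)}\le s\rho(G),\label{eq:par}\\
By_t=\sum_{a=(j,l)}y^j_{t-l}w_a\qquad(t=1,\dots,n).\label{eq:rec}
\end{gather}
For fixed $T$ and $s$, the pairs $(B,w)$ satisfying \eqref{eq:par} form a semialgebraic set of dimension at most $s(m-s)+s\rho(G)$. For each pair, \eqref{eq:rec} imposes $ns$ independent linear conditions on $y$, because it determines $By_t$ from earlier observations. By (S1), the corresponding series form a set of dimension at most
\[
Nd-s\,(n-\rho(G)-m+s)<Nd.
\]
There are finitely many choices of $T$ and $s$, so the series with a singular fit form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
(i) Choose $E$ and $F$ as in the definition of $\beta(G)$, with $\sigma(E,F)>n+d-2$. Put $M=F/E$, and let $M_a$ be the image of $F_a$. The module $M$ is generated by $d$ elements. Its quotients are the modules $F/E'$, and the image of $M_a$ in $F/E'$ is isomorphic to $F_a/E'_a$. Since $y_t\in\OO^d\subseteq F$, Lemma \ref{lem:onto} almost surely gives $\alpha_a\in F_a$ with $e_t\in E$ for all $t$.

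Let $\Omega=UU^\top$ be an admissible matrix defining $E$. Then $Q(A,\Omega)\in\OO$ and $\deg\det\Omega>0$. All principal minors of $\Omega$ have positive leading coefficients, being non-zero sums of squares. These properties and both zero patterns survive if the entries of $A$ and $\Omega$ are truncated at a sufficiently negative power of $x$. After the truncation, substitute a real number $x\to\infty$. The matrix $\Omega$ is eventually positive definite, its determinant tends to infinity, and $Q$ stays bounded. Hence $\ell\to\infty$.

(ii) Let $y$ satisfy the conclusion of Lemma \ref{lem:poles}, and suppose that $\ell$ is unbounded above. Then $\det\Omega$ is unbounded on $\{Q\le1\}$. Otherwise, rescaling $\Omega$ would give $\det\Omega\le CQ^d$ everywhere, which bounds $\ell$.

By (S3) there are semialgebraic functions $A(x)$ and $U(x)$ such that $A$ and $\Omega=UU^\top$ are admissible, $Q\le1$, and $\det\Omega\ge x$. After replacing $x$ by a power of $x$, their expansions have entries in $\K$. The ellipsoid $E$ defined by $U$ is collapsing and contains every $e_t$. Set
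\[
F=E+\OO^d+\sum_a\OO\alpha_a .
\]
Let $E\subseteq E'\subsetneq F$. In $M=F/E'$, let $w_{j,0}$ be the class of $-\one_j$ and let $w_{j,l}$ be the class of $\alpha_{(j,l)}$ for $l\ge1$. These elements generate $M$, and they satisfy \eqref{eq:rel} because $e_t\in E'$. As a quotient of $F$, the module $M$ can also be generated by $d$ elements.

Since $G$ is gap-free, $\alpha_{(j,l')}\in F_{(j,l)}$ whenever $l'\ge l\ge1$. Lemma \ref{lem:poles} therefore gives
\[
\sum_a\dim(F_a/E'_a)\ge\Big(n+1-\frac{d(d+1)}2\Big)\dim(F/E').
\]
Thus $\beta(G)\ge\sigma(E,F)\ge n+1-d(d+1)/2$, contrary to the assumption on $n$.
\end{proof}

Both lemmas use the series $y^j_t=\mu_j^tq^{-t^2/2}$ with $\mu_j,q>0$. It satisfies
\begin{equation}\label{eq:chirp}
y^j_{t-l}=q^{-t^2/2}\cdot(\mu_jq^l)^t\cdot\mu_j^{-l}q^{-l^2/2}.
\end{equation}
The differentiation argument in the first lemma is in the spirit of Shidlovskii's zero estimate \cite{shidlovskii} and the Grauert--M\"ulich theorem \cite{grauert}.

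\begin{lemma}\label{lem:onto}
Let $M\neq0$ be a finite module generated by $r$ elements, with submodules $M_a$ indexed by the lagged nodes. Let $\kappa=k$, or let $\kappa=1$ if $M_{(j,1)}\supseteq\dots\supseteq M_{(j,k)}$ for all $j$. Suppose that in every non-zero quotient module $\bar M$, the images $\bar M_a$ satisfy
\begin{equation}\label{eq:hyp}
\sum_a\dim\bar M_a>\big(n-1+\kappa(r-1)\big)\dim\bar M .
\end{equation}
Then, almost surely, the following map is onto:
\[
\Phi_y:\bigoplus_aM_a\to M^n,\qquad (w_a)\mapsto\Big(\sum_{a=(j,l)}y^j_{t-l}w_a\Big)_{t=1}^n .
\]
\end{lemma}

\begin{proof}
The minors of $\Phi_y$ are polynomials in $y$, so it suffices to find one series for which $\Phi_y$ is onto. Let $L$ be the real dual of $M$, and let $\pi_a$ denote restriction of functionals to $M_a$. These maps commute with $x^{-1}$. We refer to the two choices of $\kappa$ as the general case and the nested case.

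\emph{Reduction to interpolation.} Take the series in \eqref{eq:chirp} with $q\ne1$. If $\Phi_y$ is not onto, some non-zero $(v_1,\dots,v_n)\in L^n$ annihilates its image. The polynomial $P(z)=\sum_tq^{-t^2/2}v_tz^{t-1}$ then has degree less than $n$ and satisfies $\pi_{(j,l)}P(\mu_jq^l)=0$. In the nested case, $\pi_{(j,l)}P$ also vanishes at $\mu_jq^{l'}$ for $1\le l'<l$. Hence
\begin{equation}\label{eq:div}
g_a\text{ divides }\pi_aP\quad\text{for all }a,
\end{equation}
where $g_{(j,l)}=z-\mu_jq^l$ in the general case and $g_{(j,l)}=\prod_{l'=1}^{l}(z-\mu_jq^{l'})$ in the nested case.

Since the $g_a$ are monic, \eqref{eq:div} is a linear system for $P$ whose entries are polynomials in $(\mu,q)$. Fix $q=2$ in the general case and $q=1$ in the nested case, and treat $\mu_1,\dots,\mu_d$ as indeterminates. We show below that the system has no non-zero solution of degree less than $n$ over $\R(\mu)$. Some minor of full column size is then a non-zero polynomial in $(\mu,q)$. It is non-zero at a positive point with $q\ne1$, which proves the lemma.

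\emph{From one solution to many.} Suppose that $P\neq0$ is such a solution. After clearing denominators, $P$ is a polynomial in $(\mu,z)$ with coefficients in $L$. Let $L'$ be the submodule generated by these coefficients. Define
\[
D_0=z\partial_z+\sum_j\mu_j\partial_{\mu_j},\qquad D_j=f_j\,\partial_{\mu_j}\quad(j=1,\dots,d),
\]
where $f_j=\prod_{l=1}^k(z-\mu_jq^l)$ in the general case and $f_j=z-\mu_j$ in the nested case. Each of these derivations sends every $g_a$ to a multiple of $g_a$. It therefore preserves \eqref{eq:div}, and it raises the degree in $z$ by at most $\kappa$.

Let $\mathcal F=\R(\mu,z)$ and $\bar L=L'/x^{-1}L'$. We have $1\le\dim\bar L\le r$, and the coefficients of the image $\bar P$ of $P$ span $\bar L$. Let $\mathcal V_u\subseteq\bar L\otimes\mathcal F$ be the $\mathcal F$-span of all vectors obtained from $\bar P$ by at most $u$ applications of the derivations. If $\mathcal V_u=\mathcal V_{u+1}$, then $\mathcal V_u$ is invariant under the derivations by the product rule. Since $\mathcal V_0\ne0$, the space $\mathcal V_{r-1}$ is invariant. It is then invariant under every $\partial_{\mu_j}$, and hence also under $\partial_z$.

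A partial derivative of a vector in the reduced echelon basis of $\mathcal V_{r-1}$ lies in that space and vanishes at all pivot positions. It is thus zero, so the basis is constant. It follows that $\mathcal V_{r-1}$ contains every coefficient of $\bar P$, and hence equals $\bar L\otimes\mathcal F$.

Now apply at most $r-1$ derivations to $P$ itself, and multiply the results by non-negative powers of $x^{-1}$. This gives solutions of \eqref{eq:div} of degree at most $n-1+\kappa(r-1)$ in $z$. Since $x^{-1}$ is nilpotent, the previous paragraph shows that they span $L'\otimes\mathcal F$.

\emph{Counting zeros.} Let $s=\dim L'$, and choose $s$ of these solutions that are independent over $\mathcal F$. Their determinant $\Delta$ in a real basis of $L'$ is a non-zero polynomial with
\[
\deg_z\Delta\le s\big(n-1+\kappa(r-1)\big).
\]
The dual $\bar M$ of $L'$ is a quotient of $M$, and the rows of the determinant are indexed by a basis of $\bar M$. Changing this basis multiplies $\Delta$ by a non-zero constant.

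In the general case, choose a basis that extends a basis of $\bar M_{(j,l)}$. This shows that $\Delta$ vanishes at $z=\mu_jq^l$ to order at least $\dim\bar M_{(j,l)}$. In the nested case, choose a basis adapted to $\bar M_{(j,k)}\subseteq\dots\subseteq\bar M_{(j,1)}$. A basis element in $\bar M_{(j,l)}$ gives a row divisible by $(z-\mu_j)^l$, so $\Delta$ vanishes at $z=\mu_j$ to order at least $\sum_l\dim\bar M_{(j,l)}$. In both cases $\deg_z\Delta\ge\sum_a\dim\bar M_a$, which contradicts \eqref{eq:hyp}.
\end{proof}

The second lemma applies the folded Wronskian argument of Guruswami and Kopparty \cite{gk} to rational functions.

\begin{lemma}\label{lem:poles}
Almost every $y$ has the following property. Let $M$ be any finite module that can be generated by $d$ elements. Let $w_{j,l}$, for $j\in V$ and $0\le l\le k$, generate $M$ and satisfy
\begin{equation}\label{eq:rel}
\sum_{j\in V}\sum_{l=0}^ky^j_{t-l}w_{j,l}=0\qquad(t=1,\dots,n).
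\end{equation}
Let $M^{j,l}$ be the submodule generated by $w_{j,l},\dots,w_{j,k}$. Then
\begin{equation}\label{eq:design}
\sum_{j\in V}\sum_{l=1}^k\dim M^{j,l}\ge\Big(n+1-\frac{d(d+1)}2\Big)\dim M .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to vector spaces.} For $u\ge0$, the vector space $x^{-u}M/x^{-u-1}M$ has dimension at most $d$. It is spanned by the classes of $x^{-u}w_{j,l}$, which satisfy \eqref{eq:rel}. Its subspace with index $(j,l)$ is a quotient of $x^{-u}M^{j,l}/x^{-u-1}M^{j,l}$. Summing \eqref{eq:design} for these vector spaces over $u$ therefore gives \eqref{eq:design} for $M$. After complexification, it suffices to treat $M=\mathbb C^s$ with $1\le s\le d$, using complex dimensions.

\emph{Reduction to one series.} Up to a change of basis, a spanning family $(w_{j,l})$ is a point of the Grassmannian of $s$-dimensional subspaces of $\mathbb C^{(k+1)d}$. The equations \eqref{eq:rel} are Zariski closed conditions on this point and $y$. So is the failure of \eqref{eq:design}, since it is an upper bound on a sum of ranks. The Grassmannian is projective, so the series that admit a counterexample form a Zariski closed subset of $\mathbb C^{Nd}$. If this subset misses one series, its real points form a null set.

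\emph{Counting poles.} Take the series in \eqref{eq:chirp} with $q=2$ and $\mu_j=3^j$. The numbers $\mu_jq^l$ are distinct for $j\in V$ and $l\in\mathbb Z$. After multiplying each $w_{j,l}$ by a non-zero scalar, \eqref{eq:rel} becomes $\sum_{j,l}(\mu_jq^l)^tw_{j,l}=0$ for $t=0,\dots,n-1$. Thus
\[
R(z)=\sum_{j,l}\frac{w_{j,l}}{z-\mu_jq^l}=O(z^{-n-1})\qquad(z\to\infty).
\]
Put $W(z)=\det[R(z),R(qz),\dots,R(q^{s-1}z)]$. The components of $R$ are linearly independent because the $w_{j,l}$ span $\mathbb C^s$. In a suitable basis they have distinct orders at infinity, and the leading coefficient of $W$ is then a non-zero multiple of a Vandermonde determinant. So $W\neq0$. Since $W=O(z^{-s(n+1)})$, it has at least $s(n+1)$ finite poles, counted with multiplicity.

The poles lie at the points $z=\mu_jq^l$ with $1-s\le l\le k$. At such a point, the column $R(q^uz)$ has at most a simple pole. Its residue is a multiple of $w_{j,l+u}$ if $0\le l+u\le k$, and is zero otherwise. Constant column operations show that the order of the pole of $W$ is at most the rank of these residues. This rank is at most $\dim M^{j,l}$ for $l\ge1$, and at most $s+l$ for $l\le0$. Hence
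\[
s(n+1)\le\sum_{j\in V}\sum_{l=1}^k\dim M^{j,l}+d\,\frac{s(s+1)}2 .
\]
Since $s\le d$, this implies \eqref{eq:design}.
\end{proof}

\section*{B\quad Remaining proofs}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
If $(A,\Omega)$ is a singular fit, then $\ell(A,I+u\Omega)\to\infty$ as $u\to\infty$, so (b) and (c) fail.

Suppose that there is no singular fit. Let $c(A)$ be the minimum of $Q(A,\Omega)$ over admissible positive semidefinite $\Omega$ of trace one. The function $c$ is positive, continuous and semialgebraic, and
\[
\ell(A,\Omega)\le\frac n2\log\det\Omega-\frac{c(A)}2\tr\Omega\le\frac{nd}2\log\frac n{c(A)} .
\]
For $A$ in a bounded set, it follows that $\ell$ is bounded above and that its superlevel sets confine $\Omega$ to a compact set of positive definite matrices. This gives (b) and the last assertion. By (S2) applied to $1/c$, the upper bound grows at most logarithmically in $\|A\|$. The superlevel sets of either penalized objective are therefore compact, which gives (c).
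\end{proof}

We shall repeatedly use the following observation. If $E\subseteq E'\subsetneq F$ and $E'$ contains every element of $F$ that vanishes on $S\subseteq V$, then
\begin{equation}\label{eq:support}
\sigma(E,F)\le|\pa(S)| .
\end{equation}
Indeed, $F_a=E'_a$ for $a\notin\pa(S)$, and $F_a/E'_a$ always embeds in $F/E'$.

For a collapsing ellipsoid with admissible $\Omega=UU^\top$, let $u_i$ be the $i$th row of $U$ and let $\delta_i$ be the largest degree of its entries. Then $x^{-\delta_i}\one_i\in E$. The functional
\begin{equation}\label{eq:psi}
\psi_i(v)=x^{-\delta_i}(\Omega v)_i=\langle x^{-\delta_i}u_i,\,U^\top v\rangle
\end{equation}
depends only on the coordinates in $\nb(i)$. It satisfies $\psi_i(E)\subseteq\OO$ and $\deg\psi_i(\one_i)=\delta_i$.

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
If $v$ is the indicator vector of a clique $C$, then $\Omega=vv^\top$ has $\sigma(\ker\Omega,\R^d)=|\pa(C)|$. This gives the first inequality.

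A singular fit makes $\ell$ unbounded. Theorems \ref{thm:rho} and \ref{thm:beta} and equation \eqref{eq:hom} therefore give $h\rho(G)\le h\beta(G)+O(1)$. Letting $h\to\infty$ proves the second inequality.

For the third, let $E$ be collapsing and $F\supseteq E+\OO^d$. Since $\deg\det U>0$, some $\delta_i$ is positive. Apply \eqref{eq:support} with $E'=\{v\in F:\psi_i(v)\in\OO\}$ and $S=\nb(i)$.

If $G_u$ is chordal, Gaussian elimination along a perfect elimination ordering writes
\[
v^\top\Omega v=\sum_hc_h\langle\xi_h,v\rangle^2,
\]
where each $c_h$ has a positive leading coefficient and each $\xi_h$ is supported on a clique. Since $F\ne E$, there is an $h$ for which $E'=\{v\in F:c_h\langle\xi_h,v\rangle^2\in\OO\}$ differs from $F$. This ellipsoid contains $E$, so \eqref{eq:support} bounds $\sigma(E,F)$ by the clique count.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ring}]
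Let $\Omega\ne0$ be admissible and positive semidefinite. If its entry on some edge is zero, elimination along the remaining path writes it as a sum of positive semidefinite matrices supported on edges. Its kernel then lies in a hyperplane whose normal is supported on an edge, and \eqref{eq:support} gives $\sigma(\ker\Omega,\R^d)\le k(b+1)$.

If all edge entries are non-zero, a kernel vector is determined by any two consecutive coordinates. The rank is then at least $d-2$, and the choice $E'=\ker\Omega$ gives $\sigma(\ker\Omega,\R^d)\le kbd/(d-2)$.

The value $k(b+1)$ is the clique count, so it remains to attain the second value. Let $\Pi$ be the cyclic shift matrix with one sign reversed, so that $\Pi^d=-I$. The matrix $\Omega=2\cos(\pi/d)I-\Pi-\Pi^\top$ has eigenvalues $2\cos(\pi/d)-2\cos((2j+1)\pi/d)$ for $0\le j<d$. It is thus positive semidefinite of rank $d-2$, and all its edge entries are non-zero. Any $d-2$ consecutive unit vectors therefore form a basis of $\R^d/\ker\Omega$.

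Consider a quotient of this space of dimension $s$. Let $f(u)$ be the sum, over the $d$ sets $I$ of $u$ consecutive nodes, of the dimension of the image of $\R^I$. Submodularity of rank gives $2f(u)\ge f(u-1)+f(u+1)$. Since $f(0)=0$ and $f(d-2)=ds$, concavity gives $f(b)\ge bds/(d-2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hexagon}]
The value of $\rho$ follows from Proposition \ref{prop:ring}.

\emph{Lower bound for $\beta$.} We use the vectors of Lov\'asz's umbrella \cite{lovasz},
\[
c_i=\big(\cos(2\pi i/5),\ \sin(2\pi i/5),\ \sqrt{-\cos(4\pi/5)}\big),\qquad i=1,\dots,5.
\]
Any three are independent, and $c_i\perp c_{i+2}$ with indices modulo five. Let $\gamma=\langle c_1,c_5\rangle$, and let $U$ have rows
\begin{align*}
u_1&=(xc_1,-\gamma,1,0),& u_2&=(xc_2,0,0,1),& u_3&=(xc_3,0,0,0),\\
u_4&=(xc_4,0,0,0),& u_5&=(x^{-1}c_5,1,0,0),& u_6&=(\mathbf 0,1,0,0).
\end{align*}
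Rows that are non-adjacent on the hexagon are orthogonal, and $\det U=\pm x\det(c_3,c_4,c_5)$. Hence $U$ defines a collapsing ellipsoid $E$.

Introduce the coordinates $\xi_i=v_i$ for $i\le4$, $\xi_5=x^{-2}v_5$ and $\xi_6=v_5+v_6$. The ellipsoid $F=\{v:\xi\in\OO^6\}$ contains $\OO^6$, and
\[
U^\top v=\Big(x\sum_{i\le5}\xi_ic_i,\ \ \xi_6-\gamma\xi_1,\ \ \xi_1,\ \ \xi_2\Big).
\]
It follows that $E\subseteq F$, and that the constant term of $\sum_{i\le5}\xi_ic_i$ identifies $F/E$ with $\R^3$.

The elements of $F$ supported on either of the windows $\{1,2,3\}$ and $\{2,3,4\}$ map onto $\R^3$. The windows $\{3,4,5\}$, $\{4,5,6\}$, $\{5,6,1\}$ and $\{6,1,2\}$ give the planes spanned by $(c_3,c_4)$, $(c_4,c_5)$, $(c_5,c_1)$ and $(c_1,c_2)$. Their normals are $c_1,c_2,c_3,c_4$, so the planes are distinct and no three share a line. In a quotient of dimension $3$, $2$ or $1$, the six images therefore have total dimension at least $14$, $10$ or $5$, respectively, with equality in the first case. Thus $\sigma(E,F)=14k/3$.

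\emph{Upper bound for $\beta$.} Suppose that $E$ is collapsing, $F\supseteq E+\OO^6$ and $\sigma(E,F)>14k/3$. Let $u_i$ and $\delta_i$ be as in \eqref{eq:psi}, and let $\bar u_i\in\R^6\setminus\{0\}$ be the coefficient of $x^{\delta_i}$ in $u_i$. For distinct non-adjacent $i,j$ we have $u_i\perp u_j$, and hence $\bar u_i\perp\bar u_j$. The map $v\mapsto\sum_iv_iu_i$ embeds $M=F/E$ in $\K^6/\OO^6$. Let $M_I$ be the image of $F\cap\K^I$.

\emph{Step 1: projections on edges.} Let $J$ be an edge, and let $\pi_J$ be the projection on its two coordinates. Then $\pi_JF=\pi_JE$. Otherwise \eqref{eq:support}, applied to $E'=\{v\in F:\pi_Jv\in\pi_JE\}$, would give $\sigma(E,F)\le4k$. Consequently $M_I=M$ for every set $I$ of four consecutive nodes.

\emph{Step 2: counting generators.} For a submodule $M'\subseteq M$, put
\[
\mathcal N(M')=\{\nu\in\R^6:\ x\nu+\OO^6\in M'\}.
\]
This is a copy of the kernel of $x^{-1}$ on $M'$, so its dimension is the least number of generators of $M'$. Let $\mathcal N=\mathcal N(M)$, $r=\dim\mathcal N\geq1$ and $S=\{i:\bar u_i\not\perp\mathcal N\}$.

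The six windows are the sets $I=V\setminus\nb(i)$. Every element of $M_I$ has a representative orthogonal to $u_i$. Taking leading terms gives $\mathcal N(M_I)\subseteq\mathcal N\cap\bar u_i^\perp$. The image of $M_I$ in the $r$-dimensional space $M/x^{-1}M$ therefore has dimension at most $r-1$ when $i\in S$. The choice $E'=E+x^{-1}F$ in \eqref{eq:sigma} gives $(6r-|S|)/r>14/3$, that is,
\begin{equation}\label{eq:S}
|S|<4r/3 .
\end{equation}

\emph{Step 3: $|S|\le2$.} Let $I$ consist of four consecutive nodes. The constant terms of the bounded vectors in $\operatorname{span}_\K(u_i:i\in I)$ form a real space of dimension at most four. This space contains $\bar u_i$ for $i\in I$, and it contains $\mathcal N$ by Step 1. Hence $r\le4$, and the vectors $\bar u_i$ with $i\in I\setminus S$ span a space of dimension at most $4-r$.

If $r=4$, then $S=V$, contrary to \eqref{eq:S}. Suppose that $r=3$. Any two nodes of the hexagon lie in a common set $I$, so any two nodes outside $S$ have parallel vectors $\bar u_i$ and must be adjacent. This gives $|S|\ge4$, again contrary to \eqref{eq:S}. Thus $r\le2$, and \eqref{eq:S} gives $|S|\le2$.

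\emph{Step 4: the volume.} Let $T=\{i:\delta_i>0\}$. For $i\in T$, the vector $x^{1-\delta_i}\one_i\in F$ maps to $x\bar u_i+\OO^6$. So $\bar u_i\in\mathcal N$, which shows that $T\subseteq S$. For every edge $J$, a block triangular basis of $E$ and Step 1 give
\begin{equation}\label{eq:vol}
\vol E=\vol(\pi_JE)+\vol(E\cap\K^{V\setminus J})\ge\vol(\pi_JF)-\sum_{i\in T\setminus J}\delta_i .
\end{equation}
If $T$ is contained in an edge, then \eqref{eq:vol} and $F\supseteq\OO^6$ give $\vol E\ge0$, a contradiction.

Otherwise $T=\{i,i'\}$ with $i,i'$ non-adjacent, and we may assume that $\delta_i\ge\delta_{i'}$. Write $\psi_i(F)=x^h\OO$, where $h\ge\delta_i>0$. The ellipsoid $E'=\{v\in F:\deg\psi_i(v)<h\}$ contains $E$ and has $\dim(F/E')=1$. Only five windows meet $\nb(i)$. Since $\sigma(E,F)>4k$, each of them supports an element of $F\setminus E'$.

In particular, some $v\in F$ supported on $\{i+1,i+2,i+3\}$ has $\deg\psi_i(v)=h$. For this vector, $\psi_i(v)=v_{i+1}\langle x^{-\delta_i}u_i,u_{i+1}\rangle$. The inner product is bounded because $i+1\notin T$, so $\deg v_{i+1}\ge\delta_i$. For $J=\{i,i+1\}$, the ellipsoid $\pi_JF$ contains $(1,0)$ and $(0,v_{i+1})$, and thus has volume at least $\delta_i$. Now \eqref{eq:vol} gives $\vol E\ge\delta_i-\delta_{i'}\ge0$. This contradiction shows that $\beta\le14k/3$.
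\end{proof}

\end{document}
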